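# Kernel Methods Learn Linear Models up to a Radial Term: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahraee-Ardakan, Emami, Pandit, Rangan and Fletcher (2022) state that kernel ridge regression and a suitably regularized linear regression make asymptotically the same prediction when sample size and dimension grow proportionally. We give a short proof of this equivalence in every case in which it holds, for labels of bounded mean square. A qualification is necessary: the original statement is false for some kernels, because they also learn the squared norm of the input. We therefore compute the gap between the two predictions under the original assumptions on the inputs and the kernel. It is asymptotic to an explicit radial term, which is zero for inner-product kernels, the Gaussian kernel and the neural tangent kernel of bias-free ReLU networks. The proof uses two classical inequalities for independent random variables and no earlier result on kernel matrices.

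## 1 Introduction

In high dimensions, independent inputs are nearly orthogonal and have nearly equal lengths. A smooth kernel is then evaluated near only two points of its domain, and most of its nonlinearity is lost. El Karoui (2010) made this precise for kernel matrices. The main result of Sahraee-Ardakan et al. (2022), their Theorem 2.1, is the corresponding statement for predictions. We work in their setting.

**Proportional, uniform large scale limit:** The problems are indexed by the sample size $n\to\infty$ and satisfy the following.

**A1** (Data) The training inputs $x_1,\dots,x_n\in\mathbb R^p$ and the test input $x_{\rm ts}$ are independent copies of $x=\Sigma^{1/2}z$. The entries of $z$ are i.i.d. with mean zero, variance one and bounded fifth absolute moment. Moreover $\|\Sigma\|=O(1)$ and $\tau_p:=\operatorname{tr}\Sigma/p\to\tau$.

**A2** (Proportional asymptotics) $p/n\to\beta\in(0,\infty)$.

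**A3** (Kernel) The kernel is positive semidefinite and has the form
$$K(x,x')=g\left(\frac{\|x\|^2}{p},\frac{x^\top x'}{p},\frac{\|x'\|^2}{p}\right).$$
The fixed function $g$ is symmetric in its outer arguments, $C^3$ near $(\tau,0,\tau)$, and continuous at $(\tau,\tau,\tau)$.

**A4** (Labels) The label vector $y\in\mathbb R^n$ satisfies $\|y\|^2=O_P(n)$, and $x_{\rm ts}$ is independent of the labeled training set. The labels may depend on the training inputs in any way.

A1–A3 are slightly weaker than the original assumptions, which ask for $5+\varepsilon$ moments and $C^1$ regularity near $(\tau,\tau,\tau)$. The original statement does not specify the labels. The bound in A4 only fixes their scale (Remark 1). Our conclusion is:

> *Kernel regression is linear regression plus an explicit radial correction.*

### 1.1 Summary of Contributions

1. We compute the gap between the kernel prediction and the linear prediction (Theorem 2.1). This gives a necessary and sufficient condition for the equivalence, with the original regularization parameters. We verify the condition for standard kernels and for Gaussian process labels (Corollary 2.2).

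2. We simplify the proof. The difficult step in the existing argument is to control the matrix of squared inner products. Here it is done by conditioning on all samples but one (Lemma B.1). There is no truncation, enumeration of trace terms, decoupling or matrix Khintchine inequality.

3. We show that the radial correction cannot be omitted, so the unrestricted statement is false (Proposition 4.1).

### 1.2 Prior work

The proof of Sahraee-Ardakan et al. (2022) defers its main estimates to El Karoui (2010), who treats inner-product and distance kernels with $4+\varepsilon$ moments. He truncates and recenters the data, applies concentration of measure, and bounds a fourth-power trace case by case. The entrywise Taylor expansion and the constants used below are his. Kaushik, Romberg and Muthukumar (2025) give the simplest alternative we know. They replace the trace computation by decoupling, the noncommutative Khintchine inequality and a bound on an auxiliary correlation matrix. Mao and Muthukumar (2026) adapt that method to anisotropic Gaussian geometric graphs.

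These matrix estimates leave two further steps: handling the norm dependence in A3, and passing to one test prediction when $\|y\|$ has order $\sqrt n$. The original proof has a gap at each step (Remark 3).

For inner-product kernels, the prediction risk in this regime is studied by Liang and Rakhlin (2020) and by Bartlett, Montanari and Rakhlin (2021). Donhauser, Wu and Yang (2021) prove a polynomial approximation barrier for rotation-invariant kernels. A norm-dependent feature already appears in the linear model that Hu et al. (2020) use for the early training of two-layer networks.

Three devices below are adapted from standard ones. Our normalization extends the familiar factorization of the Gaussian kernel into an inner-product kernel and two radial factors. Leaving out one sample to expose a quadratic form is routine in random matrix theory (Bai and Silverstein, 1998). The auxiliary test set is a ghost sample in the sense of Vapnik and Chervonenkis (1971).

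## 2 Kernel Methods Learn Linear Models up to a Radial Term

Let $X$ have rows $x_i^\top$, let $\mathbf K=[K(x_i,x_j)]$, and fix $\lambda>0$. We compare two estimators.

1. Kernel ridge regression:
$$\hat f_{\rm krr}(x)=\sum_{i=1}^n\alpha_iK(x,x_i),\qquad \alpha=(\mathbf K+\lambda I)^{-1}y .$$

2. The linear model $\hat f_{\rm lin}(x)=\hat w^\top x+\hat b$, where $(\hat w,\hat b)$ minimizes
$$\|y-Xw-b\mathbf 1\|^2+\lambda_1b^2+\lambda_2\|w\|^2 .$$

Write $g_0,g',g''$ for the value of $g$ and its first two derivatives in the middle argument, all at $(\tau,0,\tau)$. With $\nu=\operatorname{tr}(\Sigma^2)/p^2$, set
$$c_2=g',\qquad c_1=g_0+\tfrac12g''\nu,\qquad c_0=g(\tau,\tau,\tau)-g_0-c_2\tau_p,$$
$$\lambda_1=\frac{c_0+\lambda}{c_1},\qquad \lambda_2=\frac{p(c_0+\lambda)}{c_2}.\tag{1}$$
Positivity of $K$ implies $g_0,c_1,c_2\ge0$ and $\lim c_0\ge0$ (Lemma C.1). A zero denominator in (1) means that the corresponding coefficient is constrained to be zero.

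For $v\in\mathbb R^n$, let $L(v)$ be the prediction at $x_{\rm ts}$ of the linear model trained on labels $v$. Thus $L$ is linear and $L(y)=\hat f_{\rm lin}(x_{\rm ts})$.

To describe the correction, put
$$a(x)=\|x\|^2/p,\qquad \psi(x)=a(x)-\tau_p,\qquad k(a,a')=g(a,0,a').$$
When $g_0>0$, let
$$\kappa=\partial_1\partial_2k(\tau,\tau)-\frac{(\partial_1k(\tau,\tau))^2}{g_0}.$$
Define the *radial kernel*
$$\rho(x,x')=\begin{cases}\kappa\,\psi(x)\psi(x')&\text{if }g_0>0,\\ k(a(x),a(x'))&\text{if }g_0=0,\end{cases}$$
and let $\mathbf R=[\rho(x_i,x_j)]$.

**Theorem 2.1.** *Under A1–A4, with the parameters (1),*
$$\hat f_{\rm krr}(x_{\rm ts})-\hat f_{\rm lin}(x_{\rm ts})=\Delta+o_P(1),\qquad \Delta:=\sum_{i=1}^n\alpha_i\rho(x_{\rm ts},x_i)-L(\mathbf R\alpha).\tag{2}$$
*In particular, the equivalence*
$$|\hat f_{\rm krr}(x_{\rm ts})-\hat f_{\rm lin}(x_{\rm ts})|\to0\quad\text{in probability}\tag{3}$$
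*holds whenever $\rho\equiv0$. In general it holds if and only if $\Delta=o_P(1)$.*

*Proof.* See Appendix B. ∎

The quantity $\Delta$ is the error that the linear model makes at $x_{\rm ts}$ when it is asked to learn the radial function $\sum_i\alpha_i\rho(\cdot,x_i)$.

**Corollary 2.2.** *Under A1–A4, the equivalence (3) holds in each of the following cases.*

1. *The labels are arbitrary and $K$ is an inner-product kernel, a Gaussian kernel, or the neural tangent kernel of a bias-free fully connected ReLU network with inputs $x/\sqrt p$. More generally, $K$ may be any kernel with $g_0>0$ and $\kappa=0$.*
2. *The kernel has $g_0>0$, and $\sum_i\alpha_i\psi(x_i)=o_P(\sqrt p)$. The latter condition holds for Gaussian process labels, $y\mid X\sim\mathcal N(0,\mathbf K+\sigma^2I)$.*

*Proof.* See Appendix D. ∎

**Remark 1.** Some normalization of the labels is unavoidable in (3), since multiplying $y$ by a constant multiplies the gap by that constant. For labels of any size, applying the theorem to $\sqrt n\,y/\|y\|$ gives (2) with error $o_P(1)\,\|y\|/\sqrt n$.

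**Remark 2.** The theorem also holds for $\lambda=0$ if $\lim c_0>0$. The proof uses $\lambda>0$ only to ensure $\lim(c_0+\lambda)>0$ and $\|\alpha\|=O_P(\sqrt n)$. Since $\mathbf R\succeq0$ (Lemma C.1), Proposition 3.1 gives $\lambda_{\min}(\mathbf K)\ge c_0-o_P(1)$, which serves the same purpose.

## 3 Sketch of Proofs

The theorem follows from a matrix approximation and a stability bound. We state both here. Appendices A and B contain the remaining details.

### 3.1 Degeneracy of normalized kernel matrices

We divide out the leading dependence on the norms before expanding the kernel. For large $p$, define
$$u(a)=\frac{k(a,\tau_p)}{\sqrt{g_0\,k(\tau_p,\tau_p)}}\quad\text{if }g_0>0,\qquad u(a)=1\quad\text{if }g_0=0 .$$
This function is close to $1$ near $\tau$. At any point where the formula gives zero, reset $u$ to $1$.

**Proposition 3.1.** *Assume A1–A3. Form $X,\mathbf K,\mathbf R$ from $N=2n$ independent inputs, and let*
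$$\mathbf D=\operatorname{diag}\big(u(a(x_i))\big),\qquad \mathbf M=c_0I+c_1\mathbf 1\mathbf 1^\top+\frac{c_2}{p}XX^\top .$$
*Then $\|\mathbf D-I\|=o_P(1)$ and*
$$\mathbf K=\mathbf R+\mathbf D(\mathbf M+\mathbf E)\mathbf D,\qquad \|\mathbf E\|=o_P(1).\tag{4}$$

*Proof.* See Appendix B.2. ∎

### 3.2 From matrices to predictions

Now let $X$ and $\mathbf M$ refer to the $n$ training inputs, and put $\mathbf m=c_1\mathbf 1+c_2Xx_{\rm ts}/p$.

**Proposition 3.2.** *We have $L(v)=\mathbf m^\top(\mathbf M+\lambda I)^{-1}v$. If $x_{\rm ts}$ is independent of $(X,v)$, then*
$$|L(v)|\le O_P(1)\,\|v\|/\sqrt n .\tag{5}$$

*Proof.* Let $\gamma=(\mathbf M+\lambda I)^{-1}v$, $b=c_1\mathbf 1^\top\gamma$ and $w=c_2X^\top\gamma/p$. The residual $v-Xw-b\mathbf 1$ equals $(c_0+\lambda)\gamma$, so $(w,b)$ solves the normal equations. This proves the formula.

Comparing the objective with its value at zero gives $\lambda_2\|w\|^2\le\|v\|^2$ and $\|Xw+b\mathbf 1\|\le2\|v\|$. Hence
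$$\|w\|\le C\|v\|/\sqrt p,\qquad \sqrt n\,|b|\le2\|v\|+\|X\|\|w\|.$$
Finally, $\|X\|=O_P(\sqrt p)$ by (8) below, and $\mathbb E[(w^\top x_{\rm ts})^2\mid X,v]\le\|\Sigma\|\|w\|^2$. ∎

By (4), the vector $\mathbf D\alpha$ solves the linear model's dual equation with labels $y-\mathbf R\alpha$, up to a label perturbation of norm $o_P(\sqrt n)$. By (5), that perturbation is negligible at the test point. The error in the test row of (4) is controlled by averaging over $n$ independent test points, which is why we took $N=2n$.

**Remark 3.** Proposition 5.1 of Sahraee-Ardakan et al. (2022) asserts that $\|\mathbf K-\mathbf M\|\to0$. This fails for the Gaussian kernel with standard Gaussian inputs. There, (4) gives $\mathbf K-\mathbf M=c_1(\mathbf D\mathbf 1\mathbf 1^\top\mathbf D-\mathbf 1\mathbf 1^\top)+o_P(1)$, whose norm has order $\sqrt n$. Their passage to predictions also multiplies an $o_P(1)$ error by the label vector, whose norm may have order $\sqrt n$. The normalization and the averaging repair these two steps.

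## 4 Counterexample: Kernels That Learn the Norm

For standard Gaussian inputs, consider $K(x,x')=1+x^\top x'/p+\psi(x)\psi(x')$. Kernel regression is then ridge regression on the features $1$, $x/\sqrt p$ and $\psi(x)$. The last feature has variance $2/p$, comparable to that of each coordinate of $x/\sqrt p$, so one expects it to be learned as well. This happens for every kernel with $\kappa\ne0$.

**Proposition 4.1.** *Assume A2–A3 with $\tau>0$, $g_0>0$ and $\kappa\neq0$. If the inputs have law $\mathcal N(0,\tau I)$ and $y_i=\sqrt p\,\psi(x_i)$, then A1 and A4 hold but (3) fails.*

*Proof.* See Appendix D. ∎

An example is the Cauchy kernel $(1+\|x-x'\|^2/p)^{-1}$. It satisfies all the original assumptions and has $\kappa=(1+2\tau)^{-3}$.

## 5 Conclusions

The comparison of kernel and linear regression reduces to a diagonal normalization, a variance bound for quadratic forms, and the stability of ridge regression. The only obstruction to equivalence is a function of the norm of the input. When $\tau>0$ and $g_0>0$, the equivalence holds for all admissible inputs and labels exactly when $\kappa=0$.

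# Appendix

## A Preliminaries

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Constants $C$ do not depend on $n$. Until Section B.3 there are $N=2n$ inputs, and we write
$$T=XX^\top/p=[t_{ij}],\qquad a_i=t_{ii},\qquad \psi_i=a_i-\tau_p .$$

We use two published inequalities. In both, the entries are i.i.d. copies of a variable $\zeta$ with mean zero and variance one.

- (Bai and Silverstein, 1998, Lemma 2.7.) For a random vector $z$, a deterministic matrix $A$ and $q\ge2$,
$$\mathbb E|z^\top Az-\operatorname{tr}A|^q\le C_q\Big[\big(\mathbb E\zeta^4\operatorname{tr}AA^\top\big)^{q/2}+\mathbb E|\zeta|^{2q}\operatorname{tr}\big((AA^\top)^{q/2}\big)\Big].$$
- (Latała, 2005.) For an $N\times p$ random matrix $Z$,
$$\mathbb E\|Z\|\le C\big(\sqrt N+\sqrt p+(Np\,\mathbb E\zeta^4)^{1/4}\big).$$

Under A1, the first inequality gives
$$\mathbb E|x^\top Ax-\operatorname{tr}(\Sigma A)|^q\le C\|A\|_F^q,\qquad q\in\{2,\tfrac52\}.\tag{6}$$
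Taking $A=I$ and $A=vv^\top$ shows that $\mathbb E\|x\|^5\le Cp^{5/2}$ and $\mathbb E|v^\top x|^5\le C\|v\|^5$. Thus, for the same $q$ and for $i\ne j$,
$$\mathbb E|\psi_i|^q\le Cp^{-q/2},\qquad \mathbb E|t_{ij}|^{2q}\le Cp^{-q}.\tag{7}$$
Latała's inequality and the case $q=2$ of (7) give
$$\|T\|=O_P(1),\qquad \sum_i\psi_i^2=O_P(1),\qquad \sum_{i\ne j}t_{ij}^4=O_P(1).\tag{8}$$
Since $Np^{-5/4}\to0$ and $N^2p^{-5/2}\to0$, the case $q=5/2$ and a union bound give
$$\delta:=|\tau_p-\tau|+\max_i|\psi_i|+\max_{i\ne j}|t_{ij}|=o_P(1).\tag{9}$$

## B Linearization of Kernel Matrices and Predictions

### B.1 Squared inner products

**Lemma B.1.** *Let $Q_{ij}=t_{ij}^2-\nu$ for $i\ne j$, and $Q_{ii}=0$. Then $\|Q\|=o_P(1)$.*

*Proof.* Center each entry with respect to its row variable:
$$H_{ij}=t_{ij}^2-\mathbb E[t_{ij}^2\mid x_j]=t_{ij}^2-\frac{x_j^\top\Sigma x_j}{p^2}\quad(i\ne j),\qquad H_{ii}=0 .$$
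By (6), $\mathbb E\|Q-H\|_F^2\le CN^2p^{-4}\|\Sigma\|_F^2=O(1/p)$. It therefore suffices to show that $\|HH^\top\|=o_P(1)$.

*The rows of $H$ are short.* Uniformly in $i$,
$$(HH^\top)_{ii}\le\sum_{j\ne i}t_{ij}^4+\sum_j\frac{(x_j^\top\Sigma x_j)^2}{p^4}\le\Big(\delta^2+\frac{CN}{p^2}\Big)\|T\|^2=o_P(1).$$

*The rows of $H$ are nearly orthogonal.* For $i\ne l$,
$$(HH^\top)_{il}=\frac{x_i^\top Ax_i-\operatorname{tr}(\Sigma A)}{p^2},\qquad A=\sum_{j\ne i,l}H_{lj}\,x_jx_j^\top ,$$
and $A$ does not involve $x_i$. Let $X_{-i}$ be $X$ with row $i$ removed. Then $A=X_{-i}^\top\operatorname{diag}\big((H_{lj})_{j\ne i}\big)X_{-i}$, so
$$\|A\|_F^2\le\|X_{-i}\|^4\sum_{j\ne i}H_{lj}^2 .$$
Fix $B>0$. The event $\{\|T\|\le B\}$ is contained in $\{\|X_{-i}\|^2\le Bp\}$, which does not involve $x_i$ either. Apply (6) conditionally on $X_{-i}$, and use $\mathbb EH_{lj}^2\le\mathbb Et_{12}^4\le Cp^{-2}$:
$$\mathbb E\big[(HH^\top)_{il}^2\,;\ \|T\|\le B\big]\le Cp^{-4}\cdot(Bp)^2\cdot Np^{-2}\le CB^2p^{-3}.$$
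The sum over $i\ne l$ is $O(B^2/p)$. Since $\|T\|=O_P(1)$, the off-diagonal part of $HH^\top$ has Frobenius norm $o_P(1)$. ∎

### B.2 Proof of Proposition 3.1

By (9), we may work on the event that $\delta$ is below a small fixed constant. There $u_i:=u(a_i)=1+O(\delta)$, which proves the claim about $\mathbf D$. The function
$$G(a,t,a')=\frac{g(a,t,a')}{u(a)u(a')}$$
has $C^3$ norm bounded uniformly in large $p$ on a fixed cube around $(\tau,0,\tau)$. All $O(\cdot)$ terms below are therefore uniform in $i,j,p$. For $i\ne j$, expansion in $t$ alone gives
$$\frac{\mathbf K_{ij}}{u_iu_j}=G(a_i,0,a_j)+\partial_tG(a_i,0,a_j)\,t_{ij}+\big(\tfrac12g''+O(\delta)\big)t_{ij}^2 .\tag{10}$$

For the first two coefficients we use the mean value theorem on a rectangle. If $F$ is $C^2$, then
$$F(a_i,a_j)=F(a_i,\tau_p)+F(\tau_p,a_j)-F(\tau_p,\tau_p)+\psi_i\psi_j\,\partial_1\partial_2F(s,s')\tag{11}$$
for some $s,s'$ within $\delta$ of $\tau$.

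*The constant coefficient.* Take $F=G(\cdot,0,\cdot)$ and suppose $g_0>0$. The choice of $u$ makes $F(a,\tau_p)=F(\tau_p,a)=g_0$. Within $\delta$ of $\tau$ we have $u=1+O(\delta)$ and $u'=\partial_1k(\tau,\tau)/g_0+O(\delta)$, so the quotient rule gives $\partial_1\partial_2F=\kappa+O(\delta)$. Hence
$$G(a_i,0,a_j)=g_0+\frac{\mathbf R_{ij}}{u_iu_j}+O(\delta|\psi_i\psi_j|).$$
If $g_0=0$, this identity holds by definition, with no error term.

*The linear coefficient.* Take $F=\partial_tG(\cdot,0,\cdot)$, which is symmetric and equals $c_2+O(\delta)$ at the points in (11). With $d_i=F(a_i,\tau_p)-\frac12F(\tau_p,\tau_p)-\frac12c_2=O(\delta)$, we get
$$\partial_tG(a_i,0,a_j)=c_2+d_i+d_j+O(|\psi_i\psi_j|).$$

Let $\mathbf E=\mathbf D^{-1}(\mathbf K-\mathbf R)\mathbf D^{-1}-\mathbf M$. Substituting both coefficients into (10) gives, for $i\ne j$,
$$\mathbf E_{ij}=(d_i+d_j)t_{ij}+\tfrac12g''Q_{ij}+O\big(\delta(|\psi_i\psi_j|+t_{ij}^2)\big).$$
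On the diagonal, uniformly in $i$, both $\mathbf K_{ii}$ and $\mathbf M_{ii}$ equal $g(\tau,\tau,\tau)+o_P(1)$, while $\mathbf R_{ii}=o_P(1)$. Thus $\max_i|\mathbf E_{ii}|=o_P(1)$.

The terms $(d_i+d_j)t_{ij}$ form the off-diagonal part of $\operatorname{diag}(d)T+T\operatorname{diag}(d)$, which has norm $O(\delta\|T\|)$. Bounding the remainder in Frobenius norm, we obtain
$$\|\mathbf E\|\le\max_i|\mathbf E_{ii}|+C\|Q\|+C\delta\Big(\|T\|+\sum_i\psi_i^2+\Big(\sum_{i\ne j}t_{ij}^4\Big)^{1/2}\Big).$$
This is $o_P(1)$ by (8), (9) and Lemma B.1. ∎

### B.3 Proof of Theorem 2.1

Apply Proposition 3.1 to the training inputs together with $x_{n+1}=x_{\rm ts}$ and fresh independent inputs $x_{n+2},\dots,x_{2n}$. From now on, matrices without indices denote the $n\times n$ training blocks. Put
$$\tilde\alpha=\mathbf D\alpha,\qquad v=y-\mathbf R\alpha .$$
Since $\|\alpha\|\le\|y\|/\lambda$, both $\alpha$ and $\tilde\alpha$ have norm $O_P(\sqrt n)$.

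*The training equation.* By (4), the equation $(\mathbf K+\lambda I)\alpha=y$ reads
$$v=\mathbf D(\mathbf M+\mathbf E)\tilde\alpha+\lambda\mathbf D^{-1}\tilde\alpha .\tag{12}$$
We have $\|v\|=O_P(\sqrt n)$. If $g_0>0$, this holds because $\|\mathbf R\|=O_P(1)$ by (8). If $g_0=0$, it follows from (12), because then $c_1=O(1/p)$ and $\|\mathbf M\|=O_P(1)$. Rearranging (12),
$$(\mathbf M+\lambda I)\tilde\alpha=v+e,\qquad e=(\mathbf D^{-1}-I)v-\mathbf E\tilde\alpha-\lambda(\mathbf D^{-2}-I)\tilde\alpha .$$
The vectors $v$ and $e$ depend only on the training set, and $\|e\|=o_P(\sqrt n)$. Proposition 3.2 gives
$$\mathbf m^\top\tilde\alpha=L(v)+L(e)=L(v)+o_P(1),\qquad L(v)=O_P(1).$$

*The test row.* For $1\le j\le n$, let $\xi_j=\sum_{i\le n}\mathbf E_{n+j,i}\,\tilde\alpha_i$. Each $\xi_j$ is the same function of $x_{n+j}$ and the training set, so these variables are identically distributed. The operator norm bound in (4) gives $\frac1n\sum_j\xi_j^2=o_P(1)$. By concavity and bounded convergence,
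$$\mathbb E\min(1,\xi_1^2)\le\mathbb E\min\Big(1,\frac1n\sum_j\xi_j^2\Big)\to0 .$$
Hence $\xi_1=o_P(1)$. Row $n+1$ of (4) now yields
$$\hat f_{\rm krr}(x_{\rm ts})-\sum_i\alpha_i\rho(x_{\rm ts},x_i)=u_{n+1}\big(\mathbf m^\top\tilde\alpha+\xi_1\big)=L(v)+o_P(1).$$
Since $L(v)=\hat f_{\rm lin}(x_{\rm ts})-L(\mathbf R\alpha)$, this is (2). ∎

## C A Technical Lemma

The original statement presupposes that (1) defines legitimate penalties. We check that this follows from A3.

**Lemma C.1.** *Under A1–A3, $g_0,g',g''\ge0$, $\lim c_0\ge0$, and $\rho$ is positive semidefinite.*

*Proof.* Any fixed matrix $S\succeq0$ is the normalized Gram matrix of vectors in $\mathbb R^p$ once $p$ is large. Hence $[g(S_{ii},S_{ij},S_{jj})]\succeq0$.

Take $S$ diagonal, with each of finitely many values repeated $m$ times. Averaging over the repetitions and letting $m\to\infty$ shows that $k$ is positive semidefinite on $[0,\infty)$. In particular $g_0\ge0$. If $g_0>0$, then $k(a,a)k(\tau,\tau)\ge k(a,\tau)^2$ gives, as $a\downarrow\tau$, that $\kappa=g_0\,\partial_1\partial_2\log k(\tau,\tau)\ge0$. So $\rho$ is positive semidefinite in both cases.

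Next fix $s>\tau$ close to $\tau$, and put $h(t)=g(s,t,s)-g(s,0,s)$. If $S\succeq0$ has constant diagonal $s$, testing the kernel matrix of $S\oplus S$ on vectors $(v,-v)$ shows that $[h(S_{ij})]\succeq0$. We apply this twice.

- Take a regular simplex with $m+1$ vertices and unit weights. Then $h(s)+mh(-s/m)\ge0$, and $m\to\infty$ gives $h(s)\ge sh'(0)$.
- Take $m$ vectors with pairwise normalized inner product $\epsilon\in(0,s)$ and weight $1$, together with their negatives with common weight $\pm1$. Then $h(s)\pm h(-s)+(m-1)(h(\epsilon)\pm h(-\epsilon))\ge0$. Letting $m\to\infty$ and then $\epsilon\downarrow0$ gives $h''(0)\ge0$ and $h'(0)\ge0$.

Letting $s\downarrow\tau$ finishes the proof. ∎

## D Proofs of Corollary 2.2 and Proposition 4.1

Write $\boldsymbol\psi=(\psi_1,\dots,\psi_n)^\top$. When $g_0>0$, the correction in (2) is
$$\Delta=\kappa\,(\boldsymbol\psi^\top\alpha)\,\big(\psi(x_{\rm ts})-L(\boldsymbol\psi)\big).\tag{13}$$

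*Proof of Corollary 2.2.* For an inner-product kernel, $k$ is constant. For a Gaussian kernel, $k(a,a')=e^{-ca}e^{-ca'}$. The bias-free ReLU tangent kernel is positively homogeneous of degree one in each input, so $k(a,a')=c\sqrt{aa'}$. In each case either $k\equiv0$, or $g_0>0$ and $\kappa=0$. Thus $\rho\equiv0$, which proves part 1.

The last factor in (13) is $O_P(p^{-1/2})$ by (5), (7) and (8). This proves the first claim of part 2. For Gaussian process labels, $\mathbb E[\|y\|^2\mid X]=\operatorname{tr}\mathbf K+n\sigma^2=O_P(n)$. Given $X$, the vector $\alpha$ is centered with covariance
$$(\mathbf K+\lambda I)^{-2}(\mathbf K+\sigma^2I)\preceq(\lambda^{-1}+\sigma^2\lambda^{-2})I .$$
Hence $\boldsymbol\psi^\top\alpha=O_P(1)$. ∎

*Proof of Proposition 4.1.* The labels are i.i.d. with mean zero, variance $2\tau^2$ and bounded fourth moment, so A4 holds. Put $y_{\rm ts}=\sqrt p\,\psi(x_{\rm ts})$. Then (13) becomes
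$$\Delta=\kappa s\,\big(y_{\rm ts}-\hat f_{\rm lin}(x_{\rm ts})\big),\qquad s=\boldsymbol\psi^\top(\mathbf K+\lambda I)^{-1}\boldsymbol\psi .$$

We first show that $1/s=O_P(1)$. Let $\phi$ be the projection of $\boldsymbol\psi$ onto $\mathbf 1^\perp$, and let $v=\mathbf D^{-1}\phi$. By Chebyshev's inequality, $v^\top\boldsymbol\psi=\|\phi\|^2+o_P(1)\to2\tau^2/\beta$ in probability. Since $\phi\perp\mathbf 1$, (4) gives
$$v^\top(\mathbf K+\lambda I)v=v^\top(\mathbf R+\lambda I)v+\phi^\top(c_0I+c_2T+\mathbf E)\phi=O_P(1).$$
The claim follows from the Cauchy–Schwarz inequality $(v^\top\boldsymbol\psi)^2\le s\,v^\top(\mathbf K+\lambda I)v$.

If (3) held, Theorem 2.1 would therefore give
$$y_{\rm ts}-\hat b-\hat w^\top x_{\rm ts}=o_P(1).$$
Replacing $x_{\rm ts}$ by $-x_{\rm ts}$ preserves the joint law and leaves $y_{\rm ts}$ unchanged. So also $y_{\rm ts}-\hat b+\hat w^\top x_{\rm ts}=o_P(1)$, and averaging gives $y_{\rm ts}-\hat b=o_P(1)$. This is impossible, because $y_{\rm ts}$ is independent of $\hat b$ and converges in law to $\mathcal N(0,2\tau^2)$. ∎
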